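# The Speed Limit of Nanometer Scanning: Optimal Periodic Tracking for Known Linear Plants with a Clocked Encoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the best asymptotic accuracy with which a known, noise-free linear plant with unknown initial state can follow a trigonometric polynomial, when its output is read every $h$ seconds by a fixed uniform quantizer. The plant is single-input single-output, observable, and able to track under full state feedback. The results hold for almost every $h$. Suppose that no mode is exponentially unstable, that undamped modes are present and are harmonics of the reference, and that the reference meets a quantization threshold. Then the optimal error envelope is $c^*t^{-\nu}$, where $\nu$ is the highest order of contact with a threshold and $c^*$ is explicit. For exponentially unstable plants whose entropy is below one bit per reading, we find the exact error floor. The lower bounds cover all deterministic controllers.

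## I. INTRODUCTION

Quantized feedback is well understood when the quantizer can be designed. Moving thresholds permit asymptotic stabilization [1] and tracking [2], and the data-rate theorem gives the number of bits required [3], [4]. A position encoder, however, has fixed thresholds. Delchamps showed that a fixed quantizer obstructs the asymptotic stabilization of unstable plants [5], and also that feedback can extract fine state information from it [6]. For second-order systems, [7] contrasts exact control without sampling and practical stabilization with it.

Lohse, Castro, Salton and Fu [8] showed that a moving reference can defeat a fixed quantizer. If the loop is positive real and contains an internal model, and the reference crosses enough thresholds, then the tracking error tends to zero. They report a discrete-time predecessor of this result, and [9] gives a nonlinear version based on passivity. The application in [8] is nanometer Lissajous scanning with a micrometer encoder. Its sensor is read continuously, so each crossing time carries unlimited information. A digital encoder is read by a clock.

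We ask how far, and how fast, any controller can beat the quantization interval of a clocked sensor. Under the assumptions listed in the abstract there are two answers.

1. With undamped harmonic modes and no unstable ones, the optimal error envelope is $c^*t^{-\nu}$ (Theorem 1). Exponential convergence is thus impossible outside a null set of initial states. Ordinary crossings give $1/t$, and a sinusoid that turns on a threshold gives $1/t^2$. One contact with a threshold suffices, and no condition of positive realness, minimum phase or relative degree is needed.
2. With unstable modes of entropy $H$ bits per second and $hH<1$, the optimal error is the distance $\varepsilon^*$ such that the reference spends a fraction $hH$ of its time within $\varepsilon^*$ of a threshold (Theorem 2).

Both limits arise because a reading is predictable unless the reference is closer to a threshold than the permitted error. Better tracking therefore lowers the data rate of the sensor.

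To our knowledge these limits are new. The closest rate bound we know is the open-loop $1/N$ barrier for $N$ quantized samples of a periodic signal [10]. It does not cover feedback, which can shift the signal against the thresholds adaptively. Probing with the input goes back to [6], and the converse of Theorem 2 adapts the volume argument of the data-rate theorem. Intrinsic volumes were introduced as potentials for multidimensional binary search in [11]. We prove a version that loses asymptotically no fraction of a bit per question, and which yields both halves of Theorem 1.

## II. CLOCKED QUANTIZATION

Consider the plant
$$\dot x=Ax+Bu,\qquad y=Cx,\qquad x(0)=\xi\in\mathbb R^n,$$
with $u$ and $y$ scalar. The state includes the generators of any disturbances, so the unknown $\xi$ contains their amplitudes and phases. The reference $r$ is a nonconstant trigonometric polynomial of period $T$, and $e=r-y$.

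The sensor returns $q(y)=j\Delta$ when $(j-\frac12)\Delta\le y<(j+\frac12)\Delta$. Its thresholds form the set $\Theta=(\mathbb Z+\frac12)\Delta$, and it is read at $t_k=kh$, $k\ge0$. A *controller* is any deterministic rule that maps the readings at $t_0,\dots,t_k$ to a piecewise continuous input on $(t_k,t_{k+1}]$. It may depend on all the data except $\xi$. We assume:

**A1.** $(C,A)$ is observable and $C(sI-A)^{-1}B\not\equiv0$.

**A2.** Some state feedback $u=Fx+u_r(t)$, with $u_r$ continuous, makes $e$ decay exponentially from every initial state.

A2 holds in the classical regulator setting of a stabilizable plant with no zero at a reference or disturbance frequency [12].

Write $z(t)=Ce^{At}\xi$ for the free response. Two initial states with the same readings up to $t_k$ receive the same input up to $t_{k+1}$. Until then, their outputs differ by the difference of their free responses.

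### A. The Reference Signal

Let $\rho(t)=\operatorname{dist}(r(t),\Theta)$. A *contact* is a time $\tau\in[0,T)$ with $\rho(\tau)=0$. Its *order* is the order of the first nonzero derivative of $r$ at $\tau$. Let $\delta_\tau(t)\in[-T/2,T/2)$ be congruent to $t-\tau$ modulo $T$.

Divide time into *epochs* $[T_m,T_{m+1})$, where
$$T_m=\exp(m^3),\qquad \ell_m=\ln(T_{m+1}/T_m)\sim3m^2 .$$

**Lemma 1 (Clock).** Almost every $h>0$ has the following properties.

i. $h/T$ is irrational, and any $n$ of the rows $Ce^{At_k}$, $k\ge0$, are linearly independent.

ii. For every contact $\tau$ and all bounded intervals $I\subset[0,1]$, $I'\subset\mathbb R$, as $m\to\infty$,
$$\#\Big\{k:\ \frac{\ln(t_k/T_m)}{\ell_m}\in I,\ \ t_k\delta_\tau(t_k)\in I'\Big\}=\Big(\frac{|I||I'|}{hT}+o(1)\Big)\ell_m .$$

iii. For every contact $\tau$ and every $\eta>0$, only finitely many $k$ satisfy $|\delta_\tau(t_k)|\le t_k^{-1-\eta}$.

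**Proof:** The determinant of $n$ given rows is an entire function of $h$. Its coefficient of $h^{n(n-1)/2}$ is a nonzero multiple of a Vandermonde determinant times the observability determinant. Hence (i) excludes only countably many $h$.

Schmidt's theorem [13] states the following. Let $I_1\supset I_2\supset\cdots$ be arcs of $\mathbb R/\mathbb Z$ with $\Sigma_N=\sum_{k\le N}|I_k|\to\infty$. Then, for almost every $\alpha$ and every $\eta>0$,
$$\#\{k\le N:k\alpha\in I_k\}=\Sigma_N+O(\Sigma_N^{1/2+\eta}).$$
Apply it to $\alpha=h/T$ and $I_k=[\tau/T,\tau/T+\kappa/k]$, for each rational $\kappa>0$. The number of $k\le N$ with $t_k\delta_\tau(t_k)\in[0,\kappa hT]$ is then $\kappa\ln N+O((\ln N)^{3/5})$. The same holds for $[-\kappa hT,0]$. In epoch $m$ the error term is $O(m^{9/5})=o(\ell_m)$. Taking differences, and approximating $I'$ from inside and outside, gives (ii).

Finally, the condition in (iii) confines $h/T$, locally, to a set of measure $O(k^{-1-\eta})$. Apply the Borel–Cantelli lemma for each rational $\eta$. $\square$

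We call such an $h$ *generic*, and fix one from now on.

### B. Probing

Apply $u=0$ during the first $n$ readings. By Lemma 1(i), they confine $\xi$ to a compact parallelepiped $S_{n-1}$.

Given $\mathcal K\subset\{n,n+1,\dots\}$, a *search on $\mathcal K$* proceeds as follows. At each $k\in\mathcal K$ it chooses $\zeta_k\in Ce^{At_k}S_{k-1}$, learns whether $z(t_k)\ge\zeta_k$, and keeps the corresponding closed part $S_k$ of $S_{k-1}$. At other $k$ it sets $S_k=S_{k-1}$.

**Lemma 2 (Probing).** Let $\gamma>0$, and suppose that a search on $\mathcal K$ achieves $\operatorname{diam}(e^{At_k}S_k)=O(t_k^{-\gamma})$ for every $\xi$. Then some controller achieves, for every $\xi$,
$$|e(t)|\le \mathbf 1_{\mathcal K}(k)\,\rho(t_k)+O(t^{-\gamma})\qquad\text{for } |t-t_k|\le h/2 .$$

**Proof:** Take a smooth $\psi\ne0$ supported in an interval shorter than $h/2$. With $s=d/dt$, the pair
$$u_p=\det(sI-A)\psi,\qquad x_p=\operatorname{adj}(sI-A)B\psi$$
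solves the plant equation. Its output is nonzero by A1, since a compactly supported $\psi\neq0$ solves no nontrivial constant-coefficient equation. After a translation and a scaling, $Cx_p(0)=1=\max|Cx_p|$, and the pair is supported in $(-h/2,h/2)$.

Use the input $u=u^\circ+\sum_{k\in\mathcal K}g_ku_p(\cdot-t_k)$. Let $x_f$ be the known zero-state response to $u^\circ$, and put $x^\circ=e^{At}\xi+x_f$. For $k\ge n-1$, pick $\xi_k\in S_k$ and set
$$u^\circ=F(e^{At}\xi_k+x_f)+u_r\quad\text{on }(t_k,t_{k+1}].$$
Let $\theta_k$ be a threshold nearest to $r(t_k)$, and set $g_k=\theta_k-\zeta_k-Cx_f(t_k)$. This number is known at time $t_{k-1}$. Then $y(t_k)=\theta_k+z(t_k)-\zeta_k$, so the reading answers the question of the search.

We have $u^\circ=Fx^\circ+u_r+O(t^{-\gamma})$. By A2, $Ce^{(A+BF)t}$ decays exponentially, and so $r-Cx^\circ=O(t^{-\gamma})$. Therefore
$$g_k=(\theta_k-r(t_k))+(r-Cx^\circ)(t_k)+(z(t_k)-\zeta_k)$$
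has modulus at most $\rho(t_k)+O(t_k^{-\gamma})$. The probes do not overlap, and the claim follows. $\square$

### C. Bisection

The direction of each question is imposed by the plant. Halving the volume at each step need not make the diameter decrease at the best rate, so we follow volumes of all dimensions at once.

Let $S\subset\mathbb R^n$ be compact and convex, and let $\phi_1,\dots,\phi_N$ be linear functionals. A *tree* starts from $S$, and at step $i$ splits each current set $L$ into
$$L^+=L\cap\{\phi_i\ge\zeta\},\qquad L^-=L\cap\{\phi_i\le\zeta\},$$
where $\zeta$ may depend on the node. It has $2^N$ leaves, some possibly empty.

We use the intrinsic volumes $V_0,\dots,V_n$ [14]. They are monotone, vanish on the empty set, and are continuous on nonempty compact convex sets, where $V_0=1$. They satisfy
$$V_k(L^+)+V_k(L^-)=V_k(L)+V_k(L\cap\{\phi_i=\zeta\}).\tag{1}$$
In this subsection, $\lesssim$ and $\asymp$ hide constants that depend only on $n$. Let $\alpha_1\ge\dots\ge\alpha_n\ge0$ be the semi-axes of the John ellipsoid of $L$, taken in its affine hull. Comparison with inscribed and circumscribed boxes gives
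$$V_k(L)\asymp\alpha_1\cdots\alpha_k\asymp\max_{x_0,\dots,x_k\in L}|(x_1-x_0)\wedge\dots\wedge(x_k-x_0)|.\tag{2}$$

For $\Gamma\ge2$, put $\Omega=\Gamma^{2n+3}$ and
$$\Psi_\Gamma(L)=\sum_{k=0}^n\Omega^{k^2}V_k(L).$$
Say that $\phi_i$ *sees* a subspace $U$ if $\|\phi_i|_U\|\ge1/\Gamma$, and let $N(U)$ count such $i$. Let $\operatorname{Jac}(M,U)$ be the factor by which a matrix $M$ multiplies $\dim U$-dimensional volume in $U$. It equals $1$ for $U=\{0\}$.

**Lemma 3 (Bisection).** Let $M$ be an $n\times n$ matrix. Suppose that $N$, $\|M\|$ and all $\|\phi_i\|$ are at most $\Gamma$, and put
$$R=\sup_U2^{-N(U)}\operatorname{Jac}(M,U)\ge1 .$$

i. In every tree, the average of $\Psi_\Gamma(ML)$ over the leaves $L$ is $\lesssim R\,\Psi_\Gamma(S)$.

ii. For nonempty $S$, there is a tree with $\zeta\in\phi_i(L)$ at every node in which every leaf satisfies this bound.

**Proof:** Write $\Psi=\Psi_\Gamma$ and assume $S\neq\emptyset$. Let $\alpha_i$ be the semi-axes for $S$, with orthonormal directions $\mathbf e_i$. Call $k$ a *gap* if $k\in\{0,n\}$ or $\alpha_{k+1}\le\alpha_k/\Omega$.

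If $k$ is not a gap, (2) gives $V_k(S)^2\lesssim\Omega V_{k-1}(S)V_{k+1}(S)$. Hence $\Omega^{k^2}V_k(S)\lesssim\Omega^{-1/2}\Psi(S)$, and for convex $L\subset S$,
$$\Omega^{k^2}V_k(ML)\lesssim\Gamma^n\Omega^{-1/2}\Psi(S)\le\Psi(S).\tag{3}$$

If $k$ is a gap, put $U_k=\operatorname{span}(\mathbf e_1,\dots,\mathbf e_k)$ and $J_k=\operatorname{Jac}(M,U_k)\le\Gamma^n$. For $k\ge1$, every wedge $\omega$ in (2) formed from points of $S$ splits orthogonally as
$$\omega=\omega_0\,\mathbf e_1\wedge\dots\wedge\mathbf e_k+\omega',\qquad|\omega'|\lesssim V_k(S)/\Omega,$$
because its coordinate with index set $I$ is $\lesssim\prod_{i\in I}\alpha_i$. It follows, trivially also for $k=0$, that
$$V_k(ML)\lesssim J_kV_k(L)+\Gamma^nV_k(S)/\Omega.\tag{4}$$
If the points lie in $\{\phi_i=\zeta\}$, the contraction of $\omega$ with $\phi_i$ vanishes. When $\phi_i$ sees $U_k$, this gives $|\omega_0|/\Gamma\le\Gamma|\omega'|$, and so
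$$V_k(S\cap\{\phi_i=\zeta\})\lesssim\Gamma^2V_k(S)/\Omega.\tag{5}$$

Let $N_{k,i}$ count the functionals among $\phi_{i+1},\dots,\phi_N$ that see $U_k$, and define
$$\Phi_i(L)=\sum_{k\text{ a gap}}\Omega^{k^2}J_k\,2^{-N_{k,i}}V_k(L).$$
Then $\Phi_0(S)\le R\Psi(S)$. By (3) and (4), $\Psi(ML)\lesssim\Phi_N(L)+\Psi(S)$.

At step $i$, use (1) and (5) for those $k$ such that $\phi_i$ sees $U_k$, and monotonicity for the others. This gives
$$\tfrac12\big[\Phi_i(L^+)+\Phi_i(L^-)\big]-\Phi_{i-1}(L)\lesssim\Gamma^{n+2}\Psi(S)/\Omega\le\Psi(S)/N.\tag{6}$$
Averaging over the nodes and summing over $i$ proves (i).

As $\zeta$ runs through the interval $\phi_i(L)$, the difference $\Phi_i(L^+)-\Phi_i(L^-)$ passes continuously from a nonnegative to a nonpositive value. Choose $\zeta$ where it vanishes. Then (6) holds for each child separately, which proves (ii). $\square$

### D. Asymptotic Tracking

In this subsection we also assume:

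**A3.** $A$ has no eigenvalue with positive real part, and at least one on the imaginary axis. The frequencies of the latter are integer multiples of $2\pi/T$, possibly zero. The reference has a contact.

Repeated eigenvalues are allowed. By observability, $\xi$ corresponds linearly and bijectively to the terms of
$$z(t)=\sum_{i\ge0}t^if_i(t)+z_s(t),\qquad f_i\in E_i .$$
Here $z_s$ decays exponentially, and $E_i$ is the space of real trigonometric polynomials generated by the imaginary eigenvalues of multiplicity greater than $i$. Put $d_i=\dim E_i$.

Let $\nu$ be the highest order of a contact, let $\tau_1,\dots,\tau_p$ be the contacts of that order, and put
$$\beta_j=\big(\nu!/|r^{(\nu)}(\tau_j)|\big)^{1/\nu}.$$
Thus $\rho(\tau_j+\delta)\sim(|\delta|/\beta_j)^\nu$ as $\delta\to0$. For $b\in\mathbb R^p$ and $J\subset[p]=\{1,\dots,p\}$, write $b(J)=\sum_{j\in J}b_j$.

A *datum* is a triple $a=(j,i,l)$ with $j\in[p]$ and $0\le l<d_i$. It carries the functional $a(\xi)=f_i^{(l)}(\tau_j)$. A *basis* is a set of $\sum d_i$ data that determines all the $f_i$. For example, all the data at one contact form a basis, since $E_i$ is the solution space of a differential equation of order $d_i$.

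Given $v\in\mathbb R^p$, assign to each datum the weight
$$w_a=v_j+i-l .$$
A *$v$-basis* is a basis of maximal total weight. We use the usual exchange criterion:

**(E)** A basis is a $v$-basis if and only if every datum $a$ is a linear combination of its members of weight at least $w_a$.

Indeed, if the condition fails, one exchange increases the total weight. If it holds, then for each $w$ no basis has more members of weight at least $w$.

Define
$$\gamma(v)=\min_{(j,i,l)\in\mathcal B}(v_j-l),\qquad\sigma_v(J)=\min_{\mathcal B}\sum_{a=(j,i,l)\in\mathcal B,\ j\in J}w_a .$$
In the second formula $\mathcal B$ ranges over the $v$-bases. In the first it is any $v$-basis, and (E), applied for each $i$, shows that the choice does not matter. The constant of the theorem is
$$\Lambda=\min_{\substack{v\in\mathbb Z^p\\ \gamma(v)\ge\nu}}\ \max_{\emptyset\ne J\subset[p]}\frac{\sigma_v(J)}{\beta(J)},\qquad c^*=\Big(\frac{hT\Lambda}{2\ln2}\Big)^{\nu}.\tag{7}$$
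Any $v$ with large entries is admissible. The minimum is attained and positive, because the $\sigma_v(J)$ are nonnegative integers and $\sigma_v([p])\ge\nu$.

The formula has a simple reading. Useful readings fall within $O(1/t)$ of a contact. Resolving $z$ there to accuracy $t^{-v_j}$ resolves the datum $a$ to accuracy $t^{-w_a}$, at a cost of $w_a\log_2t$ bits. The number $\sigma_v(J)$ is the part of the cost that the contacts in $J$ cannot pass on to the others.

For $b\in(0,\infty)^p$, let $\mathcal K(b)$ consist of the $k$ that lie in one of the windows
$$|t_k\delta_{\tau_j}(t_k)|\le\frac{hT\,b_j}{2\ln2},\qquad j\in[p].\tag{8}$$
These windows are disjoint for large $k$. By Lemma 1(ii), window $j$ contains $(b_j/\ln2+o(1))\ell_m$ readings of epoch $m$.

Fix a $v$-basis $\mathcal B$. Let $X=D_m\xi$ have the coordinates $X_a=T_m^{w_a}a(\xi)$, $a\in\mathcal B$, together with fixed coordinates for $z_s$. Put $\Gamma_m=\exp(m^{5/2})$ and $\Psi_m(S)=\Psi_{\Gamma_m}(D_mS)$.

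**Lemma 4 (Epoch).** Suppose that $\gamma(v)>0$ and $b(J)\ge\sigma_v(J)$ for all $J$. Consider trees on $S$ with the functionals $\xi\mapsto z(t_k)$, for the $k\in\mathcal K(b)$ of epoch $m$. In every such tree, the average of $\Psi_{m+1}$ over the leaves is at most $e^{o(m^2)}\Psi_m(S)$. In some tree of the kind in Lemma 3(ii), every leaf satisfies this bound. The term $o(m^2)$ depends neither on $S$ nor on the tree.

**Proof:** Write $\ell=\ell_m$. The matrix $M=D_{m+1}D_m^{-1}$ is diagonal. Its entries are $e^{\ell w_a}>1$, and $1$ on the stable coordinates.

*Step 1: the functionals.* Expand a datum $a$ in $\mathcal B$, keep the terms of weight exactly $w_a$, and let $\bar a(X)$ be the same combination of the coordinates of $X$. It does not depend on $m$. By (E), the other terms have larger weight, so
$$T_m^{w_a}a(\xi)=\bar a(X)+O(T_m^{-\eta_0}|X|)$$
for some $\eta_0>0$. The fundamental solutions of the equation defining $E_i$ give
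$$f_i(\tau_j+\delta)=\sum_{l<d_i}f_i^{(l)}(\tau_j)\frac{\delta^l}{l!}\,(1+O(\delta)).$$
For $k$ in window $j$, put $s=t_k/T_m\in[1,e^\ell)$ and $\lambda=t_k\delta_{\tau_j}(t_k)$, which is bounded. Rescale the functional to $\phi_k(X)=T_m^{v_j}z(t_k)$. Then, for some $\eta_1>0$,
$$\phi_k(X)=\sum_{a=(j,i,l)}s^{i-l}\frac{\lambda^l}{l!}\,\bar a(X)+O(e^{-\eta_1m^3}|X|),\tag{9}$$
where the sum is over the data at $\tau_j$.

The number of functionals, their norms and $\|M\|$ are all $e^{O(m^2)}$. Hence Lemma 3 applies with $\Gamma=\Gamma_m$ for large $m$. Replacing $\Gamma_m$ by $\Gamma_{m+1}$ multiplies the potential by at most $e^{O(m^{3/2})}$. It remains to show that $R=e^{o(\ell)}$.

*Step 2: the expansion of a subspace.* Let $W_J$ be the common kernel of the $\bar a$ with $j\notin J$. Each $\bar a$ involves coordinates of one weight only, so $W_J$ splits along the eigenspaces of $M$.

Let $\mathcal B'$ be any $v$-basis. By (E), its members of weight $w$ form a basis of the span of the data of weight at least $w$, modulo the span of those of larger weight. Their functionals $\bar a$ are therefore coordinates on the eigenspace of weight $w$. So the part of $W_J$ of weight $w>0$ has dimension at most the number of these members with $j\in J$. Minimizing over $\mathcal B'$ gives
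$$\det(M|_{W_J})\le e^{\ell\sigma_v(J)}\le e^{\ell b(J)}.$$

Choose a constant $\kappa$ with $\|M\|^n\le e^{\kappa\ell}$. Given a subspace $U$, let $J$ be the set of $j$ such that $\|\bar a|_U\|\ge e^{-\kappa\ell}$ for some datum $a$ at $\tau_j$. Every unit vector of $U$ lies within $O(e^{-\kappa\ell})$ of $W_J$. Project an orthonormal basis of $U$ onto $W_J$ and expand the wedge product of its image under $M$. Since $M|_{W_J}$ is symmetric with eigenvalues at least $1$,
$$\operatorname{Jac}(M,U)\le\det(M|_{W_J})+O(1)=O(e^{\ell b(J)}).\tag{10}$$

*Step 3: the readings that see $U$.* Fix $j\in J$ and a unit vector $X\in U$ with $|\bar a(X)|\ge e^{-\kappa\ell}$ for some datum at $\tau_j$. The sum in (9) has the form $\sum_{|g|<n}s^g\Pi_g(\lambda)$, with polynomials $\Pi_g$ of degree less than $n$. Let $\|\Pi_g\|$ be the largest modulus of a coefficient. Distinct data give distinct monomials, so $\max_g\|\Pi_g\|\ge e^{-\kappa\ell}/n!$.

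Fix $\eta>0$ and discard the readings for which either

- $\lambda$ is within $\eta$ of the real part of a root of a nonzero $\Pi_g$, or
- two of the nonzero numbers $s^g\|\Pi_g\|$ have a ratio in $[e^{-\eta\ell},e^{\eta\ell}]$.

In the plane of $((\ln s)/\ell,\lambda)$, these conditions define a bounded number of horizontal and vertical strips of width at most $2\eta$. Cover them with strips from a fixed grid of mesh $\eta$. By Lemma 1(ii), we discard $O(\eta\ell)+o(\ell)$ readings, uniformly in $X$.

At each remaining reading, factoring $\Pi_g$ gives $|\Pi_g(\lambda)|\ge c_\eta\|\Pi_g\|$ for a constant $c_\eta>0$. Moreover, one number $s^g\|\Pi_g\|$ exceeds all the others by a factor $e^{\eta\ell}$. For large $m$, (9) then gives
$$|\phi_k(X)|\ge\frac{c_\eta}{4\,n!}\,e^{-(\kappa+n)\ell}\ge1/\Gamma_m .$$
Since $\eta$ is arbitrary, $N(U)\ge(b(J)/\ln2-o(1))\ell$ uniformly in $U$. Together with (10), this gives $R=e^{o(\ell)}$. $\square$

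**Theorem 1.** Assume A1–A3, let $h$ be generic, and define $c^*$ by (7).

i. For every $c>c^*$, some controller achieves $\limsup_{t\to\infty}t^\nu|e(t)|\le c$ from every initial state.

ii. Under every controller, $\limsup_{t\to\infty}t^\nu|e(t)|\ge c^*$ for Lebesgue-almost every initial state.

**Proof:** For $c>0$ put $b_j=2\ln2\;\beta_jc^{1/\nu}/(hT)$. The windows (8) become $|\delta_{\tau_j}(t_k)|\le\beta_jc^{1/\nu}/t_k$.

*Part (i).* Let $c>c^*$ and let $v$ attain (7). Then $b(J)>\sigma_v(J)$ for all nonempty $J$. Add a small positive constant to all the $v_j$. This preserves the $v$-bases and these inequalities, and makes $\gamma=\gamma(v)>\nu$.

From some large epoch on, search on $\mathcal K(b)$ with the trees of Lemma 4. The set $S$ held at time $T_m$ satisfies $\Psi_m(S)\le e^{o(m^3)}=T_m^{o(1)}$. By (2), $\operatorname{diam}(D_mS)\le T_m^{o(1)}$. Hence $f_i$ varies over $S$ by at most $T_m^{-\gamma-i+o(1)}$, and the stable coordinates vary by at most $T_m^{o(1)}$.

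During the epoch, $t=T_m^{1+o(1)}$. So $z(t)$ and its first $n-1$ derivatives vary over $S$ by at most $t^{-\gamma+o(1)}$. By observability, so does $e^{At}\xi$. Apply Lemma 2 with an exponent between $\nu$ and $\gamma$. Since $\rho(t_k)\le(c+o(1))t_k^{-\nu}$ on $\mathcal K(b)$, part (i) follows.

*Part (ii), choice of weights.* Let $c<c^*$. We first find $v\in\mathbb R^p$ and $b'\ge b$ such that
$$0<\gamma(v)<\nu,\qquad b'(J)\ge\sigma_v(J)\ \text{ for all }J,\qquad b'([p])=\sigma_v([p]).\tag{11}$$

Let $\chi$ be the positive convex function with $\chi(-\infty)=0$, $\chi'(w)=\frac12e^{2w-1}$ for $w\le\frac12$, and $\chi'(w)=w$ for $w\ge\frac12$. Put
$$Q(v)=\max_{\text{bases }\mathcal B}\ \sum_{a\in\mathcal B}\chi(w_a).$$
Since $\chi$ is strictly increasing, each maximizing basis satisfies the condition in (E) and is a $v$-basis. The function $Q$ is convex, and $Q(v)\ge\chi(\max_jv_j)$. As all $b_j>0$, the function $Q(v)-b\cdot v$ is coercive. At a minimizer, $b$ is a subgradient of $Q$. Thus there are convex weights $\pi_{\mathcal B}$ on the $v$-bases with
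$$b_j=\sum_{\mathcal B}\pi_{\mathcal B}\sum_{a\in\mathcal B\text{ at }\tau_j}\chi'(w_a).\tag{12}$$

Suppose that $\gamma(v)\ge\nu$. Then $\chi'(w_a)=w_a$ in (12). By (E), every $v$-basis is a $\lfloor v\rfloor$-basis. Hence $\gamma(\lfloor v\rfloor)\ge\nu$ and $b(J)\ge\sigma_{\lfloor v\rfloor}(J)$ for all $J$. This gives $c\ge c^*$, a contradiction. So $\gamma(v)<\nu$.

If $\gamma(v)<\frac12$, add the same constant to all the $v_j$ to make $\gamma(v)=\frac12$. Define $b'$ by the right side of (12) with the resulting weights, for which $\chi'(w_a)=w_a$. Then $b'\ge b$ because $\chi'$ increases, and (11) holds.

*Part (ii), the measure bound.* Fix $c'<c$, a ball $S$, a large $m_0$, and a list of readings before $T_{m_0}$. Let $Z$ be the set of $\xi\in S$ that produce this list and satisfy $|e(t)|\le c't^{-\nu}$ for all $t\ge T_{m_0}$. Countably many such sets, with $c'<c<c^*$ rational, cover the initial states that violate (ii). It suffices to show that $Z$ is null.

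For large $k$, the inequality $\rho(t_k)\le c't_k^{-\nu}$ forces $k\in\mathcal K(b')$. Indeed, near a contact $\tau$ of order $\nu'<\nu$ it would give $|\delta_\tau(t_k)|=O(t_k^{-\nu/\nu'})$, which Lemma 1(iii) excludes. On $Z$, every reading outside $\mathcal K(b')$ after $T_{m_0}$ therefore equals $q(r(t_k))$.

A reading in $\mathcal K(b')$ is determined on $Z$ by whether $y(t_k)\ge\theta_k$, the threshold nearest to $r(t_k)$. This compares $z(t_k)$ with a number fixed by the earlier readings. So the controller defines a tree on $S$. By Lemma 4 and (11), its leaves at time $T_m$ satisfy
$$\sum_L\Psi_m(L)\le T_m^{\,b'([p])+o(1)}=|\det D_m|\;T_m^{o(1)}.\tag{13}$$

Take two points of $Z$ with the same readings before $T_m$. Their free responses differ by $O(T_m^{-\nu})$ on $[T_m/2,T_m]$, where the stable parts are exponentially small. At the times $t\in\tau+T\mathbb Z$, for any fixed phase $\tau$, the remaining difference is a polynomial in $t$. Interpolating at $n$ such times, spaced in proportion to $T_m$, shows that the two $f_i$ differ by $O(T_m^{-\nu-i})$, uniformly in $\tau$. Their derivatives obey the same bound, since $E_i$ has finite dimension.

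Choose $a=(j,i,l)\in\mathcal B$ with $v_j-l=\gamma(v)$. The coordinates $X_a$ of the two points differ by $O(T_m^{\gamma(v)-\nu})$. The part of $Z$ that reaches a leaf $L$ is thus mapped by $D_m$ into the intersection of $D_mL$ with a slab of that width. By (2), the projection of $D_mL$ on the hyperplane of the slab has $(n-1)$-volume $O(\Psi_m(L))$. Sum over the leaves, divide by $|\det D_m|$, and use (13). The outer measure of $Z$ is at most
$$T_m^{\gamma(v)-\nu+o(1)},$$
which tends to zero. $\square$

The contact in A3 cannot be omitted. Without one, $e\to0$ forces all late readings to equal $q(r(t_k))$. Only countably many inputs then occur, and each gives $e\to0$ on at most a translate of the stable subspace, which is a null set.

### E. Unstable Plants

We now drop A3. Let $H=\sum\operatorname{Re}\mu/\ln2$, summed with multiplicity over the eigenvalues $\mu$ of $A$ with positive real part. Let
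$$P(\varepsilon)=\tfrac1T\operatorname{meas}\{t\in[0,T]:\rho(t)\le\varepsilon\}.$$
On the range of $\rho$, this function increases continuously and strictly from $0$ to $1$.

**Theorem 2.** Assume A1, A2 and $H>0$, and let $h$ be generic. If $hH<1$, let $\varepsilon^*\in(0,\Delta/2)$ be the solution of
$$P(\varepsilon^*)=hH .$$

i. For every $\varepsilon>\varepsilon^*$, some controller achieves $\limsup_{t\to\infty}|e(t)|\le\varepsilon$ from every initial state.

ii. Under every controller, $\limsup_{t\to\infty}|e(t)|\ge\varepsilon^*$ for almost every initial state.

If $hH>1$, then (ii) holds with $\Delta/2$ in place of $\varepsilon^*$.

**Proof:** Let $\mathcal K=\{k\ge n:\rho(t_k)\le\varepsilon\}$. Since $h/T$ is irrational, any $N$ consecutive indices contain $(P(\varepsilon)+o(1))N$ elements of $\mathcal K$, uniformly in the starting index.

*Part (i).* Choose $\eta>0$ with $P(\varepsilon)>hH+3\eta$. Use blocks of $N$ readings, where block $m$ follows the index $k_m=n-1+mN$. In block $m$, take the coordinates $X=2^{\eta Nm/n}e^{At_{k_m}}\xi$. Apply Lemma 3(ii) with
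$$M=2^{\eta N/n}e^{AhN},\qquad\phi_i=Ce^{Ahi}\quad(1\le i\le N,\ k_m+i\in\mathcal K).$$

Every exterior power of $e^{Ah}$ has spectral radius at most $2^{hH}$. So, for large $N$, every subspace satisfies $\operatorname{Jac}(M,U)\le2^{(hH+2\eta)N}$. By Lemma 1(i), we can choose $\Gamma$, depending on $N$ but not on $m$, so that at most $n-1$ functionals fail to see any given $U\ne\{0\}$. Then $N(U)\ge(hH+3\eta)N-n$, and $R=1$ for large $N$.

The potential therefore grows by at most a factor $\kappa_n$ per block, where $\kappa_n$ depends only on $n$. Take $N$ so large that $2^{\eta N/n}>\kappa_n$. Then $\operatorname{diam}(e^{At_k}S_k)$ decays exponentially, and Lemma 2 gives (i).

*Lower bounds.* Let $\varepsilon<\Delta/2$ satisfy $P(\varepsilon)<hH$. Consider a bounded set $Z$ of initial states with common readings before some time, and with $|e|\le\varepsilon$ from that time on. Each later reading has at most two possible values if $k\in\mathcal K$, and one otherwise. So $Z$ produces at most $2^{(P(\varepsilon)+o(1))N}$ lists of readings up to $t_N$.

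If $\xi$ and $\xi'$ share a list, their free responses differ by at most $2\varepsilon$ on $[t_N,t_{N+1}]$. By observability, $e^{At_N}(\xi-\xi')=O(1)$. Their unstable components thus lie in a set of volume $O(2^{-hHN})$, while the other components are bounded. The outer measure of $Z$ is at most $2^{(P(\varepsilon)-hH+o(1))N}$, which tends to zero. A countable union of such sets proves both lower bounds. $\square$

### F. Design Guidelines

Formula (7) simplifies when no contact supplies too large a share of the information.

**Corollary.** Under A1–A3, suppose that each nonzero $f\in E_i$ vanishes at fewer than $d_i$ of the $\tau_j$, and that $\beta_j\le\beta([p])/d_0$ for all $j$. Then
$$\Lambda=\frac{\sum_i(\nu+i)\,d_i}{\sum_j\beta_j}.$$

**Proof:** Let $D=\sum_i(\nu+i)d_i$. Every admissible $v$ has $\sigma_v([p])\ge D$, which gives the lower bound. The hypothesis on the $\beta_j$ implies $p\ge d_0$. For $v=(\nu,\dots,\nu)$, the $v$-bases then consist of any $d_i$ values of each $f_i$. Hence $\gamma(v)=\nu$, and
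$$\sigma_v(J)=\sum_i(\nu+i)(d_i-|J^c|)_+\le D\,(1-|J^c|/d_0)_+\le D\,\beta(J)/\beta([p]).\qquad\square$$

For $\nu=1$, an unknown offset adds $1$ to the numerator, while an unknown sinusoid or an unknown drift adds $2$. Each crossing adds the reciprocal of its speed to the denominator. Slow crossings are therefore the valuable ones.

**Remark.** The lower bounds apply in particular to model-free controllers and to held inputs. The controllers that match them use the exact model and thresholds, have growing memory, and shape the input between readings. They establish the asymptotic optimum, and we claim nothing about their transients. Exceptional clocks, such as those with $h/T$ rational, are not covered.

## III. APPLICATION TO LISSAJOUS TRACKING

Each axis of the scanner in [8] is a mass-damper $b_0/(s(s+a_0))$, with $a_0,b_0>0$, following a biased sinusoid of frequency $\omega$. Add an input disturbance of that frequency with unknown amplitude and phase, of the kind that the resonant controller in [8] is built to cancel.

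For the scans below, A1–A3 hold with $T=2\pi/\omega$, $E_0=\operatorname{span}\{1,\cos\omega t,\sin\omega t\}$ and $E_1=\{0\}$. A nonzero element of $E_0$ has at most two zeros per period, counted with multiplicity.

*The scan of [8].* The reference $r=\Delta\cos\omega t$ has four crossings, each at speed $\sqrt3\Delta\omega/2$. The Corollary gives $\Lambda=3\sqrt3\Delta\omega/8$.

*Scans centered on a threshold.* Let $r=\Delta/2+\alpha\cos\omega t$. For $0<\alpha<\Delta$ there are only two crossings, fewer than the three required in [8], and both have $\beta_j=1/(\alpha\omega)$. For $\alpha=\Delta$, both turning points lie on thresholds. Then $\nu=2$, $p=2$, and both contacts have $\beta_j=\sqrt{2/\Delta}/\omega$.

In either case, $v=(\nu+1,\nu+1)$ gives $\sigma_v(\{1,2\})=3\nu+2$ and $\sigma_v(\{j\})=\nu+1$. Smaller equal entries are not admissible, and larger ones cost more. If $v_1>v_2$, every $v$-basis contains two data at $\tau_1$, so an admissible $v$ has $\sigma_v(\{1\})\ge2\nu+1$. The case $v_2>v_1$ is symmetric. Hence $\Lambda=(3\nu+2)/(2\beta_1)$.

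In terms of the number of readings $k=t/h$, the optimal envelopes are as follows.

| Reference | $c^*t^{-\nu}$ | Approximately |
|---|---|---|
| $\Delta\cos\omega t$ | $\dfrac{3\sqrt3\,\pi}{8\ln2}\,\dfrac{\Delta}{k}$ | $2.94\,\Delta/k$ |
| $\Delta/2+\alpha\cos\omega t$, $0<\alpha<\Delta$ | $\dfrac{5\pi}{2\ln2}\,\dfrac{\alpha}{k}$ | $11.3\,\alpha/k$ |
| $\Delta/2+\Delta\cos\omega t$ | $\dfrac{8\pi^2}{(\ln2)^2}\,\dfrac{\Delta}{k^2}$ | $164\,\Delta/k^2$ |

None depends on the mass, the damping or the scan frequency. Shifting the scan of [8] by exactly half a quantization interval improves the optimal decay from $1/k$ to $1/k^2$.

## IV. CONCLUSION

For a known linear plant that can track under state feedback, the accuracy attainable with a generically clocked encoder is set by the time the reference spends near the thresholds. Undamped harmonic modes lead to a power law with the exact constant (7). Unstable modes lead to the floor $P(\varepsilon^*)=hH$ when $hH<1$. The corresponding limits for unknown models, noisy sensors and non-harmonic undamped modes remain open.
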